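\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip,amsmath,amsthm,amssymb,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand*\E{\mathbb{E}}
\newcommand*\N{\mathbb{N}}
\renewcommand*\P{\mathbb{P}}
\newcommand*\R{\mathbb{R}}
\newcommand*\Z{\mathbb{Z}}
\newcommand*\T{\mathbb{T}}
\newcommand*\cA{\mathcal{A}}
\newcommand*\cB{\mathcal{B}}
\newcommand*\cE{\mathcal{E}}
\newcommand*\cH{\mathcal{H}}
\newcommand*\cN{\mathcal{N}}
\newcommand*\cW{\mathcal{W}}
\newcommand*\cZ{\mathcal{Z}}
\newcommand*\ep{\varepsilon}
\newcommand*\one{\mathbf{1}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}

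\begin{document}

\title[A Poissonian scaling limit for a perturbed model]{A Poissonian scaling limit for discrete height functions with flat boundary values in bounded i.i.d.\ potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study graph homomorphisms from $\Z^m$ to $\Z$, $m\ge2$, with flat boundary values on a convex domain of size $n$, weighted by a bounded i.i.d.\ potential that depends only on the height. For two classes of potentials, both containing arbitrarily weak ones, the heights have order $n^{1-o(1)}$, and the rescaled surface converges in law to the minimizer of an anisotropic total variation plus a Poissonian potential. If the density of the potential behaves like a power at the top of its support, as for the uniform law, the convergence holds along a set of $n$ of logarithmic density one. For an explicit family with a thinner tail it holds along all $n$. Along these sequences the quenched measure concentrates on the scale of the heights, and the annealed measure does not.
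\end{abstract}

\maketitle

\section{Introduction} \label{s_intro}

The first two questions about a random surface model concern its limit shape and the fluctuations around that shape. For domino tilings both have been answered: the shape solves a variational problem \cite{CKP01}, and for suitable boundary values the fluctuations converge to the Gaussian free field \cite{Ken01}. Variational principles are available in great generality (e.g.\ \cite{She05}). Scaling limits for the fluctuations are much rarer, especially in the presence of disorder.

The model considered here consists of graph homomorphisms $h$ from $\Z^m$ to $\Z$, weighted by $\exp(\sum_e\omega_{h(e)})$, where $\omega$ is a random potential on the edges of $\Z$. It was introduced by Krieger, Menz and Tassy \cite{KMT25}. They proved that the variational principle homogenizes, and they asked, in the preprint version of that article, whether the potential changes the fluctuations. Krieger \cite{Kri21} approached the fluctuations with the martingale method of \cite{CEP96}, aiming at concentration on the scale $\sqrt n$ in a domain of size $n$. Without the potential, and with flat boundary values, the variance of the height is logarithmic for $m=2$ \cite{DHLRR22} and bounded for large $m$ \cite{Pel17}.

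Our main result, Theorem~\ref{t_main}, finds the scaling limit of the fluctuations for flat boundary values on convex domains, in every dimension $m\ge2$. It covers two classes of bounded i.i.d.\ potentials. The first includes the uniform law on $[-\beta,\beta]$ for every $\beta>0$; for this class we must discard a set of sizes $n$ of logarithmic density zero. The second is an explicit family with a thin upper tail, and there no size is discarded. In both cases the heights live on a deterministic scale $H_n=n^{1-o(1)}$ with $H_n=o(n)$, and the rescaled surface converges in law to the minimizer of
\[
 \int_{\R^m}\tau(\nabla u)+\int_R Y(u(x))\,dx,\qquad u=0\text{ outside the domain } R.
\]
Here $\tau$ is a norm, and $Y$ is infinite except on a countable set, over which its graph is a Poisson process. The limit therefore consists of flat terraces at random heights. If $R$ is the Wulff shape of $\tau$, it is a single plateau whose height has a Laplace distribution. In particular, an arbitrarily weak potential can destroy annealed concentration on every scale $n^{1-\delta}$; see Corollary~\ref{c_ann} and Remark~\ref{r_kri}.

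The closest analogue that we know is the parabolic Anderson model, in which a random walk travels to a distant favorable region of a potential. For doubly exponential tails, Biskup and K\"onig \cite{BK16} proved Poisson statistics for the top eigenvalues, and Biskup, K\"onig and dos Santos \cite{BKS18} deduced a Laplace law for the position of the walk. We borrow from them the scheme of balancing a Poisson process of local free energies against a linear cost of travel. Our second class is modeled on the ``almost bounded'' class of \cite{HKM06}. In our setting the eigenvalue is replaced by the free energy of an infinite interacting system, and the cost of travel by a surface energy. Stacks of terraces governed by a Wulff construction are also known for surfaces above a floor \cite{CLMST16,CL26}; those results concern low temperature and involve no disorder. For disorder that varies in space rather than in height, see \cite{DHP23}.

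The proof has three ingredients, none of which requires knowing whether the unperturbed surface is flat or rough. The first is the extreme value theory of the free energy of a surface confined to an interval of heights. We cannot compute the tail of this free energy. For the first class of potentials we show instead that the tail is nearly log-convex, which forces it to be nearly exponential at most scales. The second ingredient is the cost of the walls between terraces. We sort translates of a configuration into a planar wall, using the lattice structure that underlies the monotonicity in \cite[Lemma~10]{Kri21}. The use of maxima and minima of translates comes from the theory of planelike minimizers \cite{CdlL01}. The third ingredient is a chessboard estimate \cite{FILS78}, which shows that the costs of walls and terraces add. The three are combined in $L^1$, in the manner of the Wulff construction in \cite{BIV00}.

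Section~\ref{s_defs} defines the model and the limit. Section~\ref{s_main} states and proves the theorem. The appendices verify the claims made in two of the definitions.

\section{Definitions} \label{s_defs}

Throughout, $m\ge2$ and $\Z^m$ carries its nearest neighbor edges. We write $\pi(x)\in\{0,1\}$ for the parity of $x_1+\dots+x_m$. Intervals of heights are intervals of integers. The domain $R\subset\R^m$ is nonempty, bounded, open and convex, and $R_n:=nR\cap\Z^m$. Constants $c,C$ may depend on $m$, on $R$ and on the law of the potential.

\begin{definition}[Height function]
A \emph{height function} on $\Lambda\subset\Z^m$ is a map $h:\Lambda\to\Z$ such that $h=\pi \pmod 2$ and $|h(x)-h(y)|=1$ for neighbors $x,y$. Its \emph{reduced form} is $\phi=(h-\pi)/2$. We write $M(\Lambda)$ for the set of reduced forms. These are the maps $\phi:\Lambda\to\Z$ with $\phi(x)-\phi(y)\in\{0,1\}$ whenever $x$ is even and $y$ is a neighbor of $x$.
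\end{definition}

The set $M(\Lambda)$ contains the constants and is closed under $\vee$ and $\wedge$, hence under truncation to an interval. The function $h$ maps an edge $xy$ to the edge $\{k,k+1\}$ with $k=\phi(x)+\phi(y)$. We call $k$ the \emph{level} of $xy$. If $\psi:\R^m\to\R$ is $\frac12$-Lipschitz for the $\ell^1$ norm, then its rounding
\[
 [\psi](x):=\bigl\lfloor\psi(x)+\tfrac12(1-\pi(x))\bigr\rfloor
\]
belongs to $M(\Z^m)$. We also use the Kirszbraun theorem (e.g.\ \cite[Lemma~4.3.1]{She05}): a parity-preserving map from a subset of $\Z^m$ to $\Z$ that is $1$-Lipschitz for the $\ell^1$ norm extends to a height function on $\Z^m$.

\begin{assumption}[Random potential] \label{a_omega}
The potential of the edge $\{k,k+1\}$ is $\omega^*-\eta_k$, where $\omega^*$ is a constant and the $\eta_k\ge0$, $k\in\Z$, are bounded and i.i.d. Moreover, one of the following holds.
\begin{itemize}
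\item[(A)] $\eta_0$ has a density $\rho$, and $\rho(t)\sim c_0t^{\alpha-1}$ as $t\downarrow0$, for some $c_0,\alpha>0$.
\item[(B)] $\eta_k=\beta/\log(e+\zeta_k)$, where $\beta>0$ and the $\zeta_k$ are standard exponential variables.
\end{itemize}
\end{assumption}

\begin{definition}[Quenched and annealed measures]
The quenched measure $\mu_n(\cdot,\omega)$ is the probability measure on height functions $h$ on $\Z^m$ with $h=\pi$ outside $R_n$ given by
\[
 \mu_n(h,\omega)\propto\exp\Bigl(\sum_{e}\omega_{h(e)}\Bigr)\propto\exp\Bigl(-\sum_{xy}\eta_{\phi(x)+\phi(y)}\Bigr),
\]
where the sums run over the edges that meet $R_n$. The annealed measure is $\mu_n\circ\P:=\E[\mu_n(\cdot,\omega)]$.
\end{definition}

For even $r$ let $B_r:=\{0,\dots,r\}^m$. A \emph{cube} $Q$ of side $r$ is a translate of $B_r$ by a vector in $2\Z^m$. We write $\partial Q$ for the union of its faces, and $|Q|:=r^m$.

\begin{definition}[Free energies]
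For $\phi\in M(Q)$ let
\[
 \cH_Q(\phi):=\sum_{xy\subset Q}2^{-j(xy)}\eta_{\phi(x)+\phi(y)},
\]
where $j(xy)$ is the number of $(m-1)$-dimensional faces of $Q$ that contain the edge $xy$. Let $f:=\lim_r r^{-m}\log\#\{\phi\in M(B_r):\phi(0)=0\}$. The \emph{cost} of $\xi\in M(Q)$ and the \emph{deficit} of a finite interval $I$ are
\begin{align*}
 F_Q(\xi)&:=f|Q|-\log\sum_{\phi\in M(Q),\ \phi=\xi\text{ on }\partial Q}e^{-\cH_Q(\phi)},\\
 D(I)&:=f-\lim_{r\to\infty}r^{-m}\log Z_r(I),\qquad Z_r(I):=\sum_{\phi\in M(B_r),\ \phi(B_r)\subset I}e^{-\cH_{B_r}(\phi)}.
\end{align*}
\end{definition}

Both limits exist by subadditivity. The deficit is nonnegative and decreases as $I$ grows. It depends only on the \emph{levels of $I$}, that is, on the $\eta_k$ with $2\min I\le k\le2\max I$. As a function of these variables on the nonnegative orthant it is continuous, concave and nondecreasing, and adding $t$ to all of them adds $mt$ to $D(I)$. In particular, the law of $D(I)$ has no atoms.

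The weights $2^{-j}$ make $\cH$ additive. If $Q$ is tiled by a grid of smaller cubes $B$, we call the union of their boundaries the \emph{skeleton}, and we have
\begin{equation} \label{e_tile}
 e^{-F_Q(\xi)}=\sum\exp\Bigl(-\sum_BF_B(\phi)\Bigr).
\end{equation}
The outer sum runs over the restrictions to the skeleton of those $\phi\in M(Q)$ that equal $\xi$ on $\partial Q$.

\begin{definition}[Surface tension and step tension] \label{d_tau}
For $|s|_\infty<\frac12$ and $b\in\R$, let $\xi_{s,b}$ be the rounding of $x\mapsto s\cdot x+b$. Set
\[
 \sigma_r(s):=r^{-m}\int_0^1\E\,F_{B_r}(\xi_{s,b})\,db,\qquad
 \sigma:=\lim_{r\to\infty}\sigma_r,\qquad
 \tau(p):=\lim_{t\downarrow0}\frac{\sigma(tp)}t .
\]
In Appendix~\ref{app_tau} we prove that these limits exist, that $\tau$ is a norm and that $\tau\le\sigma$. We also prove that if $\Phi$ is a random element of $M(\Z^m)$, possibly depending on $\omega$, with $\Phi(x)=s\cdot x+o(|x|)$ almost surely, then for every even $r$,
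\begin{equation} \label{e_trial}
 \sigma(s)\le\liminf_{N\to\infty}\,(Nr)^{-m}\,\E\sum_{B}F_B(\Phi),
\end{equation}
where $B$ runs over the cubes of side $r$ that tile $B_{Nr}$.
\end{definition}

Up to normalization, $\sigma$ is the homogenized surface tension of \cite{KMT25}. The total variation $\int_{\R^m}\tau(\nabla u)$ of a locally integrable function $u$ is
\begin{equation} \label{e_tv}
 \TV(u):=\sup\Bigl\{\sum_i\tau\Bigl(-\int u\,\nabla\chi_i\Bigr)\ :\ \chi_i\in C_c^\infty(\R^m),\ \chi_i\ge0,\ \sum_i\chi_i\le1\Bigr\},
\end{equation}
where the families $(\chi_i)$ are finite. Functions in $L^1(R)$ are extended by zero, so that a jump along $\partial R$ is counted. We freely use compactness, the Poincar\'e inequality and the coarea formula for functions of bounded variation \cite{AFP00}.

\begin{definition}[The limit] \label{d_limit}
Let $\Pi$ be a Poisson process on $\R^2$ with intensity $dz\,e^y\,dy$. Set $Y(z):=y$ if $(z,y)\in\Pi$, and $Y(z):=+\infty$ if there is no such $y$. Let $U$ be the minimizer over $L^1(R)$ of
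\[
 \cE(u):=\TV(u)+\int_RY(u(x))\,dx .
\]
In Appendix~\ref{app_limit} we prove that, almost surely, $U$ exists, is unique and is bounded. If $R$ is the Wulff shape $\{x: x\cdot p<\tau(p)\text{ for all }p\ne0\}$, then $U$ is constant on $R$, and its value has density $\frac m2e^{-m|z|}$.
\end{definition}

\section{The scaling limit} \label{s_main}

We can now state the main result. A set $\cN\subset\N$ has \emph{logarithmic density one} if $\sum_{n\le N,\,n\notin\cN}1/n=o(\log N)$.

\begin{theorem} \label{t_main}
Let $m\ge2$ and let $\omega$ satisfy Assumption~\ref{a_omega}. There are a deterministic set $\cN\subset\N$ and deterministic scales $H_n$ such that:
\begin{itemize}
\item in case {\rm(A)}, $\cN$ has logarithmic density one, $H_n=n^{1-o(1)}$ and $H_n=o(n)$;
\item in case {\rm(B)}, $\cN$ contains all $n\ge3$, and $H_n=m\beta n/(\log n\,(\log\log n)^2)$;
\end{itemize}
and such that the following holds for every bounded open convex $R$. As $n\to\infty$ in $\cN$, the law of
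\[
 u_n(x):=\frac{h(\lfloor nx\rfloor)}{2H_n}
\]
under $\mu_n(\cdot,\omega)$, viewed as a random probability measure on $L^1(R)$, converges in distribution to $\delta_U$. In particular, under $\mu_n\circ\P$ the function $u_n$ converges in law to $U$.

More precisely, one can couple $\Pi$ with copies $\omega^{(n)}$ of $\omega$ so that almost surely, for all $\delta>0$,
\begin{equation} \label{e_main}
 \limsup_{n\to\infty,\ n\in\cN}\ \frac1{H_nn^{m-1}}\log\mu_n\bigl(\|u_n-U\|_{L^1(R)}\ge\delta,\ \omega^{(n)}\bigr)<0 .
\end{equation}
\end{theorem}

\begin{corollary} \label{c_ann}
In the setting of Theorem~\ref{t_main}, let $c_n:R_n\to\R$ be any deterministic functions and let $t_n=o(H_n)$. Then, along $\cN$,
\[
 \mu_n\circ\P\Bigl(\max_{v\in R_n}|h(v)-c_n(v)|\le t_n\Bigr)\to0 .
\]
\end{corollary}

\begin{proof}
Otherwise, by Theorem~\ref{t_main}, two independent copies of $U$ would coincide with positive probability. This is impossible, because two independent copies of $\Pi$ have no first coordinate in common.
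\end{proof}

\begin{remark} \label{r_kri}
The martingale in the proof of \cite[Lemma~13]{Kri21} is formed under the annealed measure. That argument would thus give concentration around the annealed mean on the scale $\sqrt{n\log n}$, which Corollary~\ref{c_ann} excludes. The obstruction is that conditioning the annealed measure on some heights also changes the law of $\omega$. Quenched concentration does hold on the scale $H_n$, and by \eqref{e_main} its speed is $n^{m-o(1)}$.
\end{remark}

\begin{remark}
We do not know whether the exceptional set in case (A) is needed. It enters only through Lemma~\ref{l_gumbel}.
\end{remark}

The proof proceeds through several lemmas. Lemma~\ref{l_gumbel} gives the extreme value statistics of the deficit. Lemmas~\ref{l_wall} and~\ref{l_terrace} bound the costs of walls and of terraces from below, and Lemma~\ref{l_build} shows that these bounds are attained. Given $n$, let $L$ be the power of two with $L\le\log n<2L$, and set
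\[
 \ell:=L^6,\qquad \ell':=L^7,\qquad
 \theta:=\begin{cases}L^{-1/2}&\text{in case (A)},\\ (\log L)^{-1/2}&\text{in case (B)}.\end{cases}
\]
We always assume that $n$ is large.

\subsection{Costs and deficits}

\begin{lemma} \label{l_cube}
Let $Q$ be a cube of side $r$, let $\xi,\xi'\in M(Q)$, and let $I$ be a finite interval.
\begin{itemize}
\item[(i)] If $\xi$ takes the value $a$, then $F_Q(\xi)\ge|Q|\,D([a-mr,a+mr])$.
\item[(ii)] $\min\{\cH_Q(\phi):\phi=\xi\text{ on }\partial Q\}\le F_Q(\xi)\le C|Q|$.
\item[(iii)] Some element of $M(Q)$ with values in $I$ has cost at most $|Q|(D(I)+C/r)$.
\item[(iv)] $F_Q(\xi\vee\xi')+F_Q(\xi\wedge\xi')\le F_Q(\xi)+F_Q(\xi')$.
\item[(v)] $m\min\eta_k\le D(I)\le m\max\eta_k+C/|I|$, where $k$ runs over the levels of $I$.
\end{itemize}
\end{lemma}

\begin{proof}
Every function with the boundary values of $\xi$ takes its values in $J=[a-mr,a+mr]$. Reflecting $\xi$ repeatedly in the faces of $Q$ gives $Z_{Nr}(J)\ge\exp(N^m(f|Q|-F_Q(\xi)))$, which proves (i). For $\eta=0$, (i) shows that the sum defining $F_Q$ has at most $e^{f|Q|}$ terms. This gives the lower bound in (ii), and keeping a single term gives the upper bound.

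The skeleton of the tiling of $B_{Nr}$ by cubes of side $r$ is connected. It therefore carries at most $|I|2^{CN^mr^{m-1}}$ configurations with values in $I$. Summing over them and letting $N\to\infty$ gives (iii). For $\eta=0$, the same count applied to all $\phi$ with $\phi(0)=0$ gives a function of cost at most $Cr^{m-1}$. By (i), $0\le D(I)\le C/|I|$ when $\eta=0$, and (v) follows by monotonicity in $\eta$.

On each edge $xy$ the possible pairs $(\phi(x),\phi(y))$ are totally ordered. Hence the weight $W=e^{-\cH_Q}$ satisfies $W(\phi)W(\phi')=W(\phi\vee\phi')W(\phi\wedge\phi')$. The four functions theorem \cite{AD78} then gives $W(A)W(A')\le W(A\vee A')W(A\wedge A')$ for finite sets $A,A'\subset M(Q)$, which implies (iv).
\end{proof}

The next lemma says that a small deficit requires many small values of $\eta$.

\begin{lemma} \label{l_cells}
Fix $w\in\N$ and let $S_j:=\sum_{2jw<k<2(j+1)w}\eta_k$. There is $c_w>0$ such that almost surely, for all $b\in\N$,
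\[
 D([0,bw])\ge c_w\min_{0\le j<b}S_j .
\]
\end{lemma}

\begin{proof}
Let $I=[0,bw]$, let $S$ be the minimum, and let $Q$ have side $40w$. We claim that every $\xi\in M(Q)$ with values in $I$ agrees on $\partial Q$ with an $I$-valued function whose range contains some interval $[jw,(j+1)w]$. If the oscillation of $\xi$ is at least $2w$, take $\xi$ itself. Otherwise choose such an interval in $I$ that meets the range of $\xi$. Prescribe its endpoints as the values at two vertices at distance at least $10w$ from each other and from $\partial Q$. Extend by the Kirszbraun theorem and truncate to $I$. This proves the claim.

The resulting function uses every level that appears in $S_j$, so it has $\cH_Q\ge2^{-m}S$. Now tile a large cube by copies of $Q$, and condition the uniform measure on $I$-valued functions on the skeleton. The copies become independent, and in each of them the mean of $e^{-\cH_Q}$ is at most $1-c_w'(1-e^{-2^{-m}S})$. Since $S\le Cw$, the lemma follows.
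\end{proof}

In case (A), Lemma~\ref{l_cells} gives $\P(D(I)\le\ep)\le C_w|I|\ep^{\alpha(2w-1)}$ for every $w$. In case (B), Lemma~\ref{l_cube}(v) gives $D([0,2L^3])\ge c/\log\log L$ with probability tending to one. So in both cases
\begin{equation} \label{e_typical}
 \P\bigl(D([0,2L^3])<\sqrt\theta\,\bigr)\to0 .
\end{equation}

\subsection{Extreme values of the deficit}

Let $X:=D([0,\ell'-1])$, and let $G(\ep):=\P(X\le\ep)$. The function $G$ is continuous.

\begin{lemma} \label{l_gumbel}
There are $\cN$ and $H_n$ as in the two items of Theorem~\ref{t_main}, and numbers $\ep_n\le\theta/2$, such that with $g_n:=H_n/n$ we have, along $\cN$,
\begin{align}
 (H_n/\ell')\,G(\ep_n+g_ny)&\to e^y &&\text{for every }y\in\R, \label{e_gumbel}\\
 (H_n/\ell')\,G(\ep_n-g_ny)&\le Cy^{-8} &&\text{for all }y\ge1. \label{e_tail}
\end{align}
\end{lemma}

Since $X\ge0$, \eqref{e_gumbel} forces $g_n=o(\ep_n)$. Thus $H_n=o(n)$ is automatic, and $(\theta-\ep_n)/g_n\to\infty$.

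\begin{proof}[Proof in case {\rm(A)}]
\emph{Step 1: Convexity of the tail.} We show that for arbitrarily large fixed $A$, uniformly in $\ep_1\le\ep_2\le\theta$ and with $\bar\ep=(\ep_1+\ep_2)/2$,
\begin{equation} \label{e_mink}
 G(\bar\ep)^{1/A}\le(1+o(1))\,\frac{G(\ep_1)^{1/A}+G(\ep_2)^{1/A}}2 .
\end{equation}
Fix $w$ so large that $d:=\alpha(2w-1)\ge33$, and put $A:=d/33$. Take the sums $S_j$ of Lemma~\ref{l_cells} for $0\le j<\lceil\ell'/w\rceil$, and put $\chi_j:=S_j^{-32}/\sum_iS_i^{-32}$. Then $G(\ep)=\sum_j\E[\chi_j;X\le\ep]$.

In the $j$th term we use polar coordinates for the summands of $S_j$. A \emph{ray} $\gamma$ consists of the index $j$, the ratios $\eta_k/S_j$ for those summands, and all the other $\eta_k$. Along a ray, $X$ is a concave nondecreasing function of $s=S_j\in[0,\infty)$. Hence
\[
 s_\gamma(\ep):=\sup\{s\ge0:X\le\ep\}\in[0,\infty],\qquad\sup\emptyset:=0,
\]
is convex in $\ep$. We can write $G(\ep)=\int\nu_\gamma([0,s_\gamma(\ep)])\,d\gamma$ for a measure $d\gamma$ on rays and measures $\nu_\gamma$ on $[0,\infty)$. By the assumption on $\rho$, these can be normalized so that $\nu_\gamma$ has density $(1+o(1))\Psi_\gamma'$ on $[0,2\sqrt\theta]$, uniformly in $\gamma$, where
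\[
 \Psi_\gamma(s):=\int_0^s\frac{x^{d-1}\,dx}{1+x^{32}\sum_{i\ne j}S_i^{-32}} .
\]
We have $s\Psi_\gamma'\le d\,\Psi_\gamma$ and $s\Psi_\gamma''\ge(d-33)\Psi_\gamma'$. Therefore $\Psi_\gamma\Psi_\gamma''\ge(1-1/A)(\Psi_\gamma')^2$, which means that $\Psi_\gamma^{1/A}$ is convex.

If $X\le\theta$ and $S_j\ge\sqrt\theta/2$, then Lemma~\ref{l_cells} gives $\chi_j\le C_w\theta^{16}=C_wL^{-8}$. There are at most $L^7$ indices $j$, so the region $s\ge\sqrt\theta/2$ contributes $o(G(\bar\ep))$ to $G(\bar\ep)$. Because $\Psi_\gamma'$ is nondecreasing, the whole contribution of the rays with $s_\gamma(\bar\ep)>\sqrt\theta$ is then also $o(G(\bar\ep))$. On every other ray, the numbers $s_i:=s_\gamma(\ep_i)\wedge2\sqrt\theta$ satisfy $s_\gamma(\bar\ep)\le(s_1+s_2)/2$, so that
\[
 \Psi_\gamma(s_\gamma(\bar\ep))^{1/A}\le\tfrac12\Psi_\gamma(s_1)^{1/A}+\tfrac12\Psi_\gamma(s_2)^{1/A}.
\]
Minkowski's inequality in $L^A(d\gamma)$ now gives \eqref{e_mink}.

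\emph{Step 2: Concavity of the quantiles.} Let $X_0\le C/\ell'$ be the value of $X$ at $\eta=0$. Considering nearly constant $\eta$ shows that $G$ increases strictly from $0$ on $[X_0,\theta]$. So for $t\ge t_*:=-\log G(\theta/2)$ we can define $q(t)\le\theta/2$ by $G(q(t))=e^{-t}$. Let $g(t):=q(t)-q(t+1)\in(0,1]$. Since $\cosh(1/A)^A\to1$ as $A\to\infty$, \eqref{e_mink} yields
\begin{equation} \label{e_mid}
 G\Bigl(\frac{q(t)+q(t')}2\Bigr)\le e^{-(t+t')/2+o(1)}\qquad\text{uniformly in }t,t'\ge t_*,\ |t-t'|\le2 .
\end{equation}
Suppose that $\tilde q$ is a pointwise limit on a compact interval, as $L\to\infty$, of functions $x\mapsto(q(t_L+x)-q(t_L))/b_L$ with $b_L>0$. Then $\tilde q$ is nonincreasing. By \eqref{e_mid}, $\tilde q(x)+\tilde q(x')\le2\tilde q(x'')$ whenever $|x-x'|\le2$ and $x''<(x+x')/2$. Taking all three points close to a given point, with $x''$ to its right, excludes a jump anywhere except at the right endpoint. It follows that \emph{every such limit is concave}. We apply this on $[0,2]$ with $b_L=q(t_L)-q(t_L+2)$, using Helly's selection theorem, and obtain
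\begin{equation} \label{e_ratio}
 g(t+1)\ge(1-o(1))\,g(t)\qquad\text{uniformly in }t\ge t_* .
\end{equation}

\emph{Step 3: Most scales are good.} With probability at least $\exp(-L^{3/4})$, all levels of $[0,\lceil L^{2/3}\rceil]$ have $\eta_k\le1/L$. Then $X\le\theta/4$ by Lemma~\ref{l_cube}(v). Thus $q$ drops by at least $\theta/4$ on $[t_*,L^{3/4}]$, and some $t_0$ in this interval has $g(t_0)\ge L^{-2}$.

Let $a_j:=\log g(t_0+j)$ for $0\le j\le4L$. We have $a_0\ge-2\log L$ and $a_j\le0$. By \eqref{e_ratio}, the negative increments of this sequence have total size $o(L)$. Hence so do the positive ones, and
\[
 \sum_j|a_{j+1}-a_j|\le\kappa^2L\qquad\text{for some }\kappa=\kappa_L\to0 .
\]
In particular $a_j=o(L)$ uniformly. Call $j$ \emph{good} if $|a_i-a_j|\le\kappa|i-j|$ for all $0\le i\le4L$. By the Hardy--Littlewood maximal inequality, at most $C\kappa L$ indices are not good.

The numbers $v_j:=t_0+j-a_j+\log\ell'$ satisfy $v_j=j+o(L)$ and $v_{j+1}\le v_j+2$. Let $j=j(n)$ be the first index with $v_j\ge\log n$, and put $n$ in $\cN$ if $j$ is good. The excluded values of $\log n$ in $[L,2L)$ lie in $o(L)$ intervals of length $2$. So $\cN$ has logarithmic density one.

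For $n\in\cN$ let $t:=t_0+j$, and define
\[
 g_n:=g(t)=n^{-o(1)},\qquad H_n:=ng_n,\qquad\ep_n:=q(\log(H_n/\ell')).
\]
Note that $\log(H_n/\ell')\in[t-2,t]$. Because $j$ is good, $(q(t+x)-q(t))/g_n\to-x$ for each integer $x$. Every subsequential limit is concave, so the convergence holds for real $x$, and it is locally uniform by monotonicity. This gives \eqref{e_gumbel}. Goodness also gives $\ep_n-q(t+i)\le Cg_ne^{i/8}$ for integers $0\le i\le L$. This proves \eqref{e_tail} for $y\le1/g_n=e^{o(L)}$. For larger $y$ its left side is zero.
\end{proof}

\begin{proof}[Proof in case {\rm(B)}]
Let $H_n$ be as in Theorem~\ref{t_main}, let $\Lambda:=\log L$, and let $t:=\log(H_n/\ell')\sim\log n$. Then $g_n\sim m\beta/(t\Lambda^2)$. Choose $\ep_n$ with $G(\ep_n)=e^{-t}$. With probability $e^{-o(L)}$, all levels of $[0,\lceil\Lambda^2\rceil]$ have $\zeta_k\ge L/\Lambda^3$. So Lemma~\ref{l_cube}(v) gives $\ep_n\le(1+o(1))m\beta/\Lambda\le\theta/2$.

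Let $S:=\sum_k(\zeta_k-\sqrt L)_+$, summed over the levels of $[0,\ell'-1]$, and let $N$ be the number of nonzero terms. A \emph{ray} $\gamma$ now consists of the set of these terms, their ratios to $S$, and all the other $\zeta_k$. Given the ray, $S$ is a sum of $N$ independent standard exponential variables; let $\Gamma_N$ be its tail function. If $N=0$ then $X\ge(2-o(1))m\beta/\Lambda$, so these rays play no role. Along any other ray $X$ is nonincreasing in $S$, and almost everywhere
\[
 -S\frac{dX}{dS}=\sum_kp_k\,\frac{\beta(\zeta_k-\sqrt L)_+}{(e+\zeta_k)\log^2(e+\zeta_k)},
\]
where $p$ is a supergradient of the concave function $\eta\mapsto X$. It satisfies $p_k\ge0$, $\sum p_k=m$ and $\sum p_k\eta_k\le X$. Each fraction above is at most $4\beta/\Lambda^2$.

If $S\le4L$, then every $\eta_k$ is at least $(1-o(1))\beta/\Lambda$. If also $X\le\ep_n+\Lambda^{-2}$, then all but $o(1)$ of the mass of $p$ must lie on levels with $\log\zeta_k\sim\Lambda$. Hence
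\begin{equation} \label{e_deriv}
 -S\frac{dX}{dS}\le\frac{4m\beta}{\Lambda^2}\ \text{ always},\qquad
 -S\frac{dX}{dS}\sim\frac{m\beta}{\Lambda^2}\ \text{ if }S\le4L\text{ and }X\le\ep_n+\Lambda^{-2}.
\end{equation}

Let $s_\gamma(\ep):=\inf\{S:X\le\ep\}$. We claim that $s_\gamma(\ep_n)\ge(1-2\delta)t$ on every ray, for each small fixed $\delta>0$. If not, then by \eqref{e_deriv} the point $\zeta'$ of the ray with $S=(1-\delta)t$ has $X\le\ep_n-c\delta/\Lambda^2$. Set $\zeta'_k=0$ on all other levels. Lemma~\ref{l_cube}(iii) and (i), with a cube of side about $\Lambda^3$, give an interval $J$ with $|J|\le C\Lambda^3$ and $D(J)\le\ep_n$ in the environment $\zeta'$. By stationarity and monotonicity,
\[
 G(\ep_n)\ge\P(\zeta\ge\zeta'\text{ on the levels of }J)\ge\exp\bigl(-(1-\delta)t-C\Lambda^3\sqrt L\bigr)>e^{-t},
\]
which is a contradiction.

We have $\P(N>L^{2/3})\le\exp(-L^{7/6}/2)$, and up to this error
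\[
 G(\ep)=\E\bigl[\Gamma_N(s_\gamma(\ep));\,1\le N\le L^{2/3}\bigr]\qquad\text{for }\ep\le\ep_n+\Lambda^{-2}.
\]
For such $N$ and $s\ge L/4$ we have $\Gamma_N(s)=e^{-(1+o(1))s}$ and $-\Gamma_N'(s)/\Gamma_N(s)=1+o(1)$, uniformly. Fix $y$. On rays with $s_\gamma(\ep_n)\le(1+\delta)t$, \eqref{e_deriv} gives
\[
 s_\gamma(\ep_n+g_ny)=s_\gamma(\ep_n)-y\,(1+O(\delta)).
\]
On the remaining rays it gives $s_\gamma(\ep_n+g_ny)\ge(1+\delta/2)t$, so they contribute $o(e^{-t})$. Letting $\delta\to0$ proves \eqref{e_gumbel}.

Finally, the first part of \eqref{e_deriv} gives $s_\gamma(\ep_n-g_ny)\ge s_\gamma(\ep_n)+y/5$ for $y\ge0$. Therefore $G(\ep_n-g_ny)\le e^{-t-y/10}+\exp(-L^{7/6}/2)$. The left side vanishes for $y>L^2$, so \eqref{e_tail} follows.
\end{proof}

\subsection{Planar walls}

From now on $r:=L^2$, $K:=L^3$ and $F:=F_{B_r}$. For $a\in\Z$, consider finite measures $\lambda$ on the set of $\xi\in M(B_r)$ with values in $[a,a+K]$. We say that $\lambda$ has \emph{flux} $p\in\R^m$ if
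\[
 \lambda\{\xi(x+re_i)>k\}-\lambda\{\xi(x)>k\}=p_i
\]
for all $i$, all $x\in B_r$ with $x_i=0$, and all $a\le k<a+K$. Define
\[
 T_a(p):=\frac1{Kr^{m-1}}\min\Bigl\{\int F\,d\lambda:\lambda\text{ has flux }p\Bigr\}.
\]

\begin{lemma} \label{l_planar}
As $L\to\infty$, $\sup_{|p|=1}|T_0(p)-\tau(p)|\to0$ in probability.
\end{lemma}

\begin{proof}
\emph{Upper bound.} Let $|s|_\infty<\frac12$. Push Lebesgue measure on the real interval $[-mr,K+mr]$ forward by the map that sends $b$ to the truncation of $\xi_{s,b}$ to $[0,K]$. The resulting measure has flux $rs$. The truncation matters only on a set of measure $O(r)$, so
\[
 T_0(s)\le\frac1K\int_0^Kr^{-m}F(\xi_{s,b})\,db+\frac{Cr}K .
\]
The first term is bounded, with mean $\sigma_r(s)$ and variance $O(r/K)$. By definition $T_0$ is positively homogeneous and subadditive, so it is $C$-Lipschitz. Taking $s=tp$ with $t$ small, we also get $\E(T_0(p)-\tau(p))_+\to0$. It thus suffices to prove that $\E\,T_0(p)\ge\tau(p)$ for every $L$ and $p$.

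\emph{Sorting.} Any $\lambda$ can be replaced, without increasing $\int F\,d\lambda$, by a measure with the same one-site marginals whose support is totally ordered (cf.\ \cite{Lov83}). Indeed, among the measures with these marginals and no larger cost, choose one that maximizes $\int(\sum_x\xi(x))^2d\lambda$. Suppose its support contained incomparable $\xi,\xi'$. Moving equal masses from them to $\xi\vee\xi'$ and $\xi\wedge\xi'$ would increase this integral, and by Lemma~\ref{l_cube}(iv) it would not increase the cost. The sorted measure is determined by its marginals, and it has the same flux.

\emph{Stacking.} The measures of flux $p$ form a polyhedron that does not depend on $\omega$. For each $j\in\Z$ choose an optimal vertex for $a=jK$ by a fixed rule, sort it, and add mass $\delta>0$ at the constant function $jK$. Call the result $\lambda_j$. The masses and costs of the $\lambda_j$ form a bounded, stationary, finitely dependent sequence. Let $\bar m$ be the mean mass.

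Choose real numbers $t_j$ with $t_0=0$ such that $t_{j+1}-t_j$ is the mass of $\lambda_j$. List the support of $\lambda_j$ in increasing order along $[t_j,t_{j+1})$, giving each function a half-open interval whose length is its mass. This defines a nondecreasing family $(\xi_t)_{t\in\R}$. For $jK\le k<(j+1)K$,
\[
 \{t:\xi_t(x)>k\}=\bigl[\,t_{j+1}-\lambda_j\{\xi(x)>k\},\,\infty\bigr).
\]
The flux condition therefore says that $\xi_t(x+re_i)=\xi_{t+p_i}(x)$ when $x_i=0$. Let $b$ be uniform on $[0,1]^m$ and independent of $\omega$. Then
\[
 \Phi(x+rv):=\xi_{p\cdot(v+b)}(x),\qquad x\in B_r,\ v\in\Z^m,
\]
consistently defines an element of $M(\Z^m)$. By the law of large numbers, $\Phi(x)=s\cdot x+o(|x|)$ with $s=Kp/(\bar mr)$. Hence $|s|_\infty\le\frac12$. This holds for every $\delta>0$, and $\bar m$ increases strictly with $\delta$, so the inequality is strict.

Also by the law of large numbers, the bounded function $t\mapsto F(\xi_t)$ has the same deterministic Ces\`aro mean in both directions. So \eqref{e_trial} gives
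\[
 r^m\tau(s)\le r^m\sigma(s)\le\bigl(Kr^{m-1}\,\E\,T_0(p)+C\delta r^m\bigr)/\bar m .
\]
Multiply by $\bar m$ and let $\delta\to0$.
\end{proof}

\subsection{Fixing the environment}

Call $a\in\Z$ \emph{regular} if
\[
 D([a-mr,a+K+mr])\ge\sqrt\theta\qquad\text{and}\qquad T_a\ge(1-\delta_L)\tau\ \text{ on }\R^m .
\]
By \eqref{e_typical} and Lemma~\ref{l_planar}, we can choose $\delta_L\to0$ so that this event has probability $1-o(1)$. It depends only on the levels of $[a-mr,a+K+mr]$. Consequently, the following hold with probability tending to one.
\begin{itemize}
\item[(E1)] Every interval of length $\ell/2$ in $[-nL,nL]$ contains a regular integer.
\item[(E2)] Let $k$ run over any interval in $[-nL,nL]$. The sums of $\eta_{2k+1}$, of $\one\{k\text{ regular}\}$, and of $F(\xi+k)$ for any $\xi\in M(B_r)$ with $\xi(0)=0$, are within $n^{2/3}$ of their means.
\end{itemize}
Indeed, a given interval violates (E1) with probability at most $e^{-cL^3}$. For (E2), split each sum into $2L^3$ sums of independent terms. Hoeffding's inequality bounds the probability of a deviation by $\exp(-n^{1/3-o(1)})$, and there are only $\exp(L^{C})$ sums.

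The \emph{windows} are the intervals $[j\ell',(j+1)\ell'-1]$ and $[j\ell'-\ell,j\ell'+\ell]$ with $|j|\ell'\le nL$. Every interval of length at most $\ell$ in $[-Cn,Cn]$ lies in a window. Let $\Pi_n$ consist of the points
\[
 \bigl(j\ell'/H_n,\ (D(I)-\ep_n)/g_n\bigr),
\]
one for each window $I$. The deficits of the windows of the first kind are i.i.d., so by \eqref{e_gumbel} their points converge in law to $\Pi$ along $\cN$. The interval $[0,\ell'-1]$ contains at least $L/3$ disjoint translates of $[-\ell,\ell]$. Hence $\P(D([-\ell,\ell])\le\ep)\le CG(\ep)/L$ whenever $G(\ep)\le\frac12$, and the windows of the second kind do not affect the limit. By \eqref{e_tail}, the expected number of points of $\Pi_n$ outside $[-T,T]^2$ with $y\le-|z|^{1/2}$ tends to zero as $T\to\infty$, uniformly in $n$. So the largest value of $(-y-|z|^{1/2})_+$ on $\Pi_n$ converges in law jointly with $\Pi_n$.

By Skorokhod's theorem we can now couple $\Pi$ with copies $\omega^{(n)}$, $n\in\cN$, so that almost surely (E1) and (E2) hold for all large $n$, and
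\begin{itemize}
\item[(E3)] $\Pi_n\to\Pi$ vaguely, and $y\ge-M_0-|z|^{1/2}$ on every $\Pi_n$, for some finite $M_0$.
\end{itemize}
This is the coupling of Theorem~\ref{t_main}. We fix a realization, and the rest of the proof is deterministic.

A \emph{block} is a cube $rv+B_r$ with $v\in\Z^m$, and $\cB_n$ is the set of blocks contained in $R_n$. From here on the skeleton is that of the blocks. A \emph{configuration} is a function $\phi\in M(\Z^m)$ that vanishes outside $R_n$. We redefine $u_n(x):=\phi(r\lfloor nx/r\rfloor)/H_n$. This changes $u_n$ uniformly by $o(1)$ and makes it a function of the skeleton values. Let
\[
 V_n:=H_nn^{m-1}=g_nn^m=n^{m-o(1)} .
\]
For a set $\cA$ of restrictions of configurations to the skeleton, put
\[
 \Xi_n(\cA):=\sum_{\phi\in\cA}\exp\Bigl(-\sum_{B\in\cB_n}\bigl(F_B(\phi)-\ep_nr^m\bigr)\Bigr),
\]
and write $\Xi_n$ for the sum over all such restrictions. The blocks along the boundary of $nR$ have total volume $O(rn^{m-1})=o(V_n)$. Therefore
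\begin{equation} \label{e_xi}
 \mu_n(\cA,\omega^{(n)})\le e^{o(V_n)}\,\Xi_n(\cA)/\Xi_n .
\end{equation}
We split the cost of each block into two parts by setting
\[
 \hat F_B:=F_B\wedge2\theta r^m,\qquad \cW_n:=\frac1{V_n}\sum_{B\in\cB_n}(F_B-\hat F_B).
\]
The excess $\cW_n$ will account for the walls, and $\hat F$ for the terraces.

\subsection{Walls and terraces}

\begin{lemma} \label{l_wall}
Every configuration satisfies $\|u_n\|_{L^1}\le C(\cW_n+1)$. If $\cW_n$ is bounded along a sequence of configurations, then $(u_n)$ is relatively compact in $L^1(\R^m)$. If in addition $u_n\to u$, then $\liminf\cW_n\ge\TV(u)$.
\end{lemma}

\begin{proof}
Call $a$ \emph{usable} if it is regular and $|a|>K+mr$. Call $B\in\cB_n$ \emph{costly} if $F_B\ge\sqrt\theta\,r^m$. A costly block satisfies $F_B\le(1+o(1))(F_B-\hat F_B)$. Suppose that $a$ is usable and that a configuration takes a value in $[a,a+K]$ on a block. Then it does not vanish anywhere on that block, so the block lies in $\cB_n$. By Lemma~\ref{l_cube}(i), the block is costly.

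\emph{Compactness.} Let $\phi^*$ be a configuration that agrees with $\phi$ on the skeleton and minimizes $\cH_B$ in each $B\in\cB_n$. Define $\Theta:\Z\to\R$ by $\Theta(0)=0$ and $\Theta(k+1)-\Theta(k)=\eta_{2k+1}\one\{k\text{ usable}\}$. An edge with values $k$ and $k+1$ has level $2k+1$. So Lemma~\ref{l_cube}(ii) gives
\[
 \sum_{xy}|\Theta(\phi^*(x))-\Theta(\phi^*(y))|\le\sum_{B\text{ costly}}\cH_B(\phi^*)\le\sum_{B\text{ costly}}F_B\le2V_n\cW_n .
\]
Thus $v_n(x):=\Theta(\phi^*(\lfloor nx\rfloor))/(H_n\E\eta_0)$ has total variation at most $C\cW_n$, and it is supported in a fixed ball. By (E2), $|v_n-u_n|\le o(1)(1+|u_n|)$ uniformly. The first two claims follow.

\emph{The lower bound.} Fix $\chi\in C_c^\infty(\R^m)$ with $\chi\ge0$, and fix $A>0$. Constants may now depend on $\chi$, on $A$ and on $\sup\cW_n$. For $B=rv+B_r$ write $\chi_B=\chi_v:=\chi(rv/n)$, and set
\[
 p_a:=-\frac rn\sum_v\nabla\chi(rv/n)\,\one\{\phi(rv)>a\}.
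\]
Let $a$ be usable, with $|a|\le AH_n$. Let $\cB(a)$ be the set of blocks on which $\phi$ takes a value in $[a,a+K]$. For each $B\in\cB(a)$, translate $\phi|_B$ to $B_r$, truncate it to $[a,a+K]$, and give it mass $\chi_B$. We show that the resulting measure $\lambda$ nearly has flux $p_a$.

Write $x\in B_r$ as $\bar x+r\iota$ with $\bar x\in\{0,\dots,r-1\}^m$ and $\iota\in\{0,1\}^m$. On a block outside $\cB(a)$, $\phi$ lies entirely above or entirely below $[a,a+K]$. So for $a\le k<a+K$,
\begin{align*}
 \lambda\{\xi(x)>k\}-\lambda\{\xi(\bar x)>k\}
 &=\sum_v(\chi_{v-\iota}-\chi_v)\,\one\{\phi(\bar x+rv)>k\}\\
 &=:\iota\cdot p_a+\Delta(x,k).
\end{align*}
The indicator here agrees with the one in $p_a$ unless the block is in $\cB(a)$. By Taylor's formula,
\[
 |\Delta(x,k)|\le\Delta_a:=C\bigl(|\cB(a)|\,r/n+(n/r)^{m-2}\bigr).
\]
We remove this error as follows, for each $k$. For even $x$, add mass $\Delta_a-\Delta(x,k)$ at the function $k+\one_{\{x\}}$. For odd $x$, add mass $\Delta_a+\Delta(x,k)$ at the function $k+1-\one_{\{x\}}$. Since $x$ and $\bar x$ have the same parity and $\Delta(\bar x,k)=0$, the new measure has flux exactly $p_a$. As $a$ is regular,
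\begin{equation} \label{e_onewindow}
 (1-\delta_L)Kr^{m-1}\tau(p_a)\le\sum_{B\in\cB(a)}\chi_BF_B+Cr^m|\cB'(a)|+CKr^{2m}\Delta_a .
\end{equation}
Here $\cB'(a)\subset\cB(a)$ is the set of blocks changed by the truncation. On each of them $\phi$ takes the value $a$ or $a+K$.

Now sum \eqref{e_onewindow} over $a$ and divide by $KV_n$. Each block lies in at most $K+mr$ of the sets $\cB(a)$ and in at most $Cr$ of the sets $\cB'(a)$. There are at most $C\theta^{-1/2}r^{-m}V_n$ costly blocks. So the second term contributes at most $C\theta^{-1/2}r/K=o(1)$. The third contributes at most $L^Cn^{m-1}/V_n=o(1)$. Moreover $r^{m-1}|p_a|/V_n\le C/H_n$, and by (E2) only $o(H_n)$ integers $|a|\le AH_n$ are not usable. By the triangle inequality for $\tau$,
\[
 \tau\Bigl(\frac{r^{m-1}}{V_n}\sum_{|a|\le AH_n}p_a\Bigr)\le\frac1{V_n}\sum_{B\in\cB_n}\chi_B(F_B-\hat F_B)+o(1).
\]
The argument of $\tau$ converges to $-\int u^A\nabla\chi$, where $u^A$ is the truncation of $u$ to $[-A,A]$. Let $A\to\infty$, and sum over a family $(\chi_i)$ as in \eqref{e_tv}.
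\end{proof}

The next lemma shows that capping the costs does not make the terraces noticeably cheaper. Let $r'$ be a multiple of $r$ with $r'\sim\sqrt n$. A \emph{large cube} is a cube $r'v+B_{r'}$ with $v\in\Z^m$.

\begin{lemma} \label{l_terrace}
Let $Q$ be a large cube and let $\xi$ be the restriction of a configuration to $Q$. Define $\hat D$ by letting $e^{-|Q|\hat D}$ be the right side of \eqref{e_tile} for the tiling by blocks, with $\hat F_B$ in place of $F_B$. Then either $\hat D\ge\theta$, or some window $I$ within distance $Cr'$ of the values of $\xi$ satisfies $D(I)\le\hat D+e^{-L^2}$.
\end{lemma}

\begin{proof}
Assume that $\hat D<\theta$. Let $I_0$ be the interval of radius $mr'$ around a value of $\xi$. Let $\T$ be the discrete torus of side $2Nr'$, with $N$ large. Consider the restrictions to the skeleton of the $I_0$-valued reduced height functions on $\T$, with probabilities proportional to $\exp(-\sum_B\hat F_B)$. Reflecting $\xi$ shows that the normalizing constant is at least $e^{-|\T|\hat D}$.

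Call a block \emph{hot} if $F_B\ge2\theta r^m$, and \emph{cold} otherwise. The skeleton has at most $m|\T|/r$ vertices. So the probability that all blocks are hot is at most
\[
 |I_0|\,2^{m|\T|/r}e^{-2\theta|\T|}e^{\theta|\T|}\le e^{-\theta|\T|/2}.
\]
Our measure is reflection positive in the hyperplanes between blocks. Indeed, given the values on an opposite pair of them, the two halves of the torus are independent and have mirror-image laws. The chessboard estimate (\cite{FILS78}; see \cite[Theorem~5.8]{Bis09}) states that a reflection-symmetric block event then occurs in $j$ given blocks with probability at most $P^{j/b}$. Here $b$ is the total number of blocks, and $P$ is the probability that the event occurs in all of them. Thus $j$ given blocks are all hot with probability at most $p^j$, where $p:=e^{-\theta r^m/2}\le e^{-L^3}$.

View the blocks as a cubic grid, and fix a block $B_0$. If a block $B$ is not joined to $B_0$ by a path of cold blocks, then a minimal set of hot blocks meets every path between them. Such a set is connected when diagonal adjacency is allowed \cite{Tim13}. Since $m\ge2$, its bounding box either contains $B$ or $B_0$, or spans the grid in some direction. So if it has $j$ blocks, it lies within $Cj$ blocks of $B$ or $B_0$, and there are at most $C^j$ choices for it. Hence $B$ is not joined to $B_0$ with probability at most $Cp$. By Markov's inequality, with probability at least $\frac12$ the cold cluster of $B_0$ contains all but a fraction $Cp$ of the blocks.

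The skeleton of this cluster is connected, so its values form an interval. By Lemma~\ref{l_cube}(i) this interval contains no regular integer, and by (E1) its length is less than $\ell/2$. With probability at least $1/(2|I_0|^2)$, the cluster is as large as stated and its interval equals one particular $J\subset I_0$.

On that event, truncate all values to $J$. This leaves the cluster unchanged, and $F_B=\hat F_B$ there. Each other block costs at most $Cr^m$ afterwards. The truncation is at most $e^{C\sqrt p|\T|}$-to-one, because a preimage is determined by the set of blocks outside the cluster and the increments on their boundaries. Let $J^+$ be the $mr$-neighborhood of $J$. Filling in the blocks, we obtain
\[
 e^{-f|\T|}Z_{2Nr'}(J^+)\ge\frac1{2|I_0|^2}\,e^{-(\hat D+C\sqrt p)|\T|}.
\]
Letting $N\to\infty$ gives $D(J^+)\le\hat D+C\sqrt p$. Finally, $J^+$ lies in a window.
\end{proof}

We now construct configurations that match these two bounds.

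\begin{lemma} \label{l_build}
$\liminf V_n^{-1}\log\Xi_n\ge-\cE(U)$.
\end{lemma}

\begin{proof}
\emph{A polyhedral competitor.} Fix a small $\delta>0$. Let $\cZ$ be the finite set of $z$ with $|z|\le\|U\|_\infty$ and $Y(z)\le y^*$. We take $y^*$ so large that $\cZ$ contains a point $z_0$ with $|z_0|\le\delta$, and we number the points $z_i$ of $\cZ$ in increasing order. Extend $U$ by $z_0$ outside $R$, which increases its total variation by at most $C\delta$. Since $R$ is convex, we can contract this function towards an interior point, mollify it and interpolate it. This gives continuous piecewise affine functions $v$, arbitrarily close to it in $L^1$, that equal $z_0$ outside a compact subset of $R$ and satisfy $\TV(v)\le\TV(U)+C\delta$.

In each gap $(z_i,z_{i+1})$ choose a threshold $t_i$ that is not a value of $v$ at a vertex, and whose distance from both ends is at least $\delta/2$ times the gap. By the coarea formula, we can do this so that
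\[
 \sum_i(z_{i+1}-z_i)\TV(\one\{v>t_i\})\le\TV(v)/(1-\delta).
\]
Let $u'$ be the $\cZ$-valued function obtained by rounding $v$ at these thresholds. Where $U\notin\cZ$ we have $Y(u')\le y^*<Y(U)$. Where $U\in\cZ$ we have $u'=U$, except on a set whose measure tends to zero as $v$ approaches $U$. So we may assume that $\int_RY(u')\le\int_RY(U)+\delta$.

\emph{The walls.} By (E3) there are windows $I_i$ whose points converge to $(z_i,Y(z_i))$. Pick $a_i\in I_i$. Choose $\kappa\in(0,\frac14)$ such that $\sigma(\kappa\nu)\le(1+\delta)\kappa\tau(\nu)$ for the finitely many unit normals $\nu$ of the facets of the sets $\{v>t_i\}$. Define
\[
 \psi(x):=\min_ia_i+\sum_i\min\bigl\{\kappa\dist\bigl(x,n\{v\le t_i\}\bigr),\ a_{i+1}-a_i\bigr\}.
\]
The ramps have width $O(H_n)=o(n)$, so they are disjoint, and $\psi=a_0$ near the boundary of $nR$. There we bring $\psi$ to $0$ with slope $\frac14$, so that it vanishes outside $nR$ and within distance $mr$ of its boundary. This uses a collar of volume at most $C\delta V_n$.

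Up to a set of volume $O(H_n^2n^{m-2})=o(V_n)$, the $i$th ramp is a union of right prisms over the facets of $n\{v>t_i\}$. On each prism $\psi$ is affine with gradient $\kappa\nu$. Consider the configuration $[\psi(\cdot+b)]$, with $b$ uniform on the real cube $[0,r]^m$. For a facet of area $An^{m-1}$, the mean total cost of the blocks inside its shifted prism is at most
\[
 \frac{An^{m-1}}{\kappa r^m}\int_{a_i}^{a_{i+1}}F(\xi_{\kappa\nu,t})\,dt
 =V_n\Bigl(A(z_{i+1}-z_i)\frac{\sigma(\kappa\nu)}\kappa+o(1)\Bigr),
\]
by (E2). Hence, for some $b$, the blocks that meet a ramp or the collar cost at most
\[
 V_n\Bigl(\frac{1+\delta}{1-\delta}\TV(v)+C\delta+o(1)\Bigr)
\]
in total.

\emph{The terraces.} In the region where $\psi(\cdot+b)=a_i$, take the large cubes at distance at least $r'$ from its complement. On them, place reflected copies of the function given by Lemma~\ref{l_cube}(iii) for $I_i$. Since $|I_i|=o(r')$, the Kirszbraun theorem joins these to the constant $a_i$. The uncovered part of the region has volume $O(r'n^{m-1})=o(V_n)$. We sum over the skeleton values inside the chosen large cubes. By \eqref{e_tile}, each such cube $Q$ contributes to $\Xi_n$ a factor of at least
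\[
 \exp\bigl(-|Q|(D(I_i)-\ep_n+C/r')\bigr)=\exp\bigl(-|Q|g_n(Y(z_i)+o(1))\bigr).
\]
Multiply these bounds and let $\delta\to0$.
\end{proof}

All the ingredients of the main result are now in place.

\begin{proof}[Proof of Theorem~\ref{t_main}]
Let $Y_n(z)$ be the minimum of $(\theta-\ep_n)/g_n$ and of all $y$ such that $(z',y)\in\Pi_n$ for some $z'$ with $|z'-z|\le n^{-1/4}$. Then $|g_nY_n|\le1$, and (E3) gives
\begin{equation} \label{e_yn}
 Y_n(z)\ge-M_0-1-|z|^{1/2},\qquad\liminf Y_n(z_n)\ge Y(z)\quad\text{if }z_n\to z .
\end{equation}
Set $\cE_n:=\cW_n+\int_RY_n(u_n)$.

Divide the restrictions of configurations to the skeleton into classes, according to their values outside the interiors of the large cubes contained in $R_n$. There are at most $\exp(Cn^{m-1/2})=e^{o(V_n)}$ classes. Within a class, the sum of the weights $\exp(-\sum\hat F_B)$ factorizes over the large cubes. These cubes cover $R_n$ up to volume $o(V_n)$. Note also that $r'/H_n=o(n^{-1/4})$ and $e^{-L^2}=o(g_n)$. So by Lemma~\ref{l_terrace}, for any member $\phi$ of a class,
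\[
 \sum_{\phi'\text{ in the class}}\exp\Bigl(-\sum_{B\in\cB_n}\bigl(\hat F_B(\phi')-\ep_nr^m\bigr)\Bigr)\le\exp\Bigl(-V_n\int_RY_n(u_n)+o(V_n)\Bigr),
\]
where $u_n$ is computed from $\phi$ and the error is uniform. Given $\cA$, apply this in each class to the member of $\cA$ with the smallest $\cW_n$. We obtain
\begin{equation} \label{e_upper}
 \Xi_n(\cA)\le\exp\Bigl(-V_n\min_{\cA}\cE_n+o(V_n)\Bigr).
\end{equation}

Let $\cA_n:=\{\|u_n-U\|_{L^1(R)}\ge\delta\}$. We claim that $\liminf_n\min_{\cA_n}\cE_n>\cE(U)$. Otherwise, along a subsequence, there are members of $\cA_n$ with $\limsup\cE_n\le\cE(U)$. By \eqref{e_yn} and the first bound in Lemma~\ref{l_wall}, $\cW_n\le O(1)+C(\cW_n+1)^{1/2}$, so $\cW_n$ is bounded. Along a further subsequence, $u_n$ converges in $L^1$ and almost everywhere to a function $u$ that vanishes outside $R$. Lemma~\ref{l_wall}, \eqref{e_yn} and Fatou's lemma give
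\[
 \cE(u)\le\liminf\cE_n\le\cE(U).
\]
Since $\|u-U\|_{L^1(R)}\ge\delta$, this contradicts the uniqueness of $U$, and the claim holds.

Now \eqref{e_xi}, \eqref{e_upper} and Lemma~\ref{l_build} give \eqref{e_main}, which implies the stated convergence in distribution.
\end{proof}

\appendix

\section{Proof of the claims in Definition~\ref{d_tau}} \label{app_tau}

Here $r$ and $r'$ are arbitrary even numbers, and we use only Lemma~\ref{l_cube} from Section~\ref{s_main}. The function $b\mapsto\E F_{B_r}(\xi_{s,b})$ has period $1$, and translating the cube only shifts $b$. Tiling $B_{r'}$ by cubes of side $r$, up to a boundary layer, therefore gives $\sigma_{r'}\le\sigma_r+Cr/r'$. So $\sigma=\lim\sigma_r$ exists.

To prove \eqref{e_trial}, fix $\delta>0$ and let $Q$ be a cube of side about $(1+\delta)Nr$ that is concentric with $B_{Nr}$. Recall that $|s|_\infty<\frac12$. With probability tending to one, for every $b\in[0,1]$, the Kirszbraun theorem gives a function equal to $\Phi$ on $B_{Nr}$ and to $\xi_{s,b}$ on $\partial Q$. On this event,
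\[
 F_Q(\xi_{s,b})\le\sum_BF_B(\Phi)+C\delta(Nr)^m .
\]
Off the event, $F_Q\le C|Q|$. Take expectations, then let $N\to\infty$ and $\delta\to0$.

Next, let $\psi$ be continuous, with gradient alternately $s_1$ and $s_2$ on slabs perpendicular to $s_1-s_2$ of widths $tw$ and $(1-t)w$. Apply \eqref{e_trial} to $[\psi+b]$ with $b$ uniform on $[0,1]$. This gives
\[
 \sigma(ts_1+(1-t)s_2)\le t\sigma_r(s_1)+(1-t)\sigma_r(s_2)+Cr/w .
\]
Letting $w\to\infty$ and then $r\to\infty$ shows that $\sigma$ is convex. It is even by reflection symmetry.

By Lemma~\ref{l_cube}(v), there are almost surely intervals of arbitrarily small deficit. Applying \eqref{e_trial} to reflected copies of the function in Lemma~\ref{l_cube}(iii) gives $\sigma(0)=0$. Hence $\tau$ exists, is convex, even and positively homogeneous, and satisfies $\tau\le\sigma$.

Finally, each of the $(r-1)^{m-1}$ interior lines of $B_r$ in direction $i$ joins two boundary values of $\xi_{s,b}$ that differ by at least $r|s_i|-1$. For each pair $k,k+1$ between these values, the line contains an edge of level $2k+1$. By Lemma~\ref{l_cube}(ii), $\sigma(s)\ge|s|_\infty\E\eta_0$. So $\tau$ is a norm. \qed

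\section{Proof of the claims in Definition~\ref{d_limit}} \label{app_limit}

Almost surely, $Y$ is lower semicontinuous and $Y(z)+|z|^{1/2}$ is bounded below. The Poincar\'e inequality gives $\TV(u)\ge c\|u\|_{L^1}$, and $\cE$ is finite on suitable constants. So a minimizer exists, by compactness and Fatou's lemma.

Let $z_+$ be the almost surely unique minimizer of $Y(z)+cz$ over $z>0$. If $\cE(u)<\infty$, the coarea formula gives
\[
 \cE(u)-\cE(u\wedge z_+)\ge\int_{\{u>z_+\}}\bigl(c(u-z_+)+Y(u)-Y(z_+)\bigr),
\]
and the integrand is positive. So every minimizer is at most $z_+$. A lower bound follows in the same way.

For uniqueness, fix a point $(z,y)\in\Pi$ and vary $y$. Then $\min\cE$ is a concave function of $y$, and the volume of $\{u=z\}$ is a supergradient for each minimizer $u$. A concave function is differentiable outside a countable set. By the Mecke formula, almost surely this function is differentiable at the actual value of $y$, for every point of $\Pi$. Hence all minimizers have the same distribution of values, and so the same integral. If $u$ and $v$ are minimizers, then so are $u\vee v$ and $u\wedge v$, because $\TV(u\vee v)+\TV(u\wedge v)\le\TV(u)+\TV(v)$. These two functions have the same integral, so $u=v$.

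Let $R$ be the Wulff shape. Then
\[
 \TV(u)\ge\TV(|u|)\ge-\int x\cdot\nabla|u|=m\int_R|u|,
\]
with equality when $u$ is constant on $R$. So $U$ is the constant that minimizes $Y(z)+m|z|$. In the coordinates $(z,y')=(z,y+m|z|)$, the intensity of $\Pi$ is the product measure $e^{-m|z|}dz\,e^{y'}dy'$. Hence the first coordinate of the point with the smallest $y'$ has density $\frac m2e^{-m|z|}$. \qed

\end{document}
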